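# An Edge Deletion Semantics for Generalized Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized belief propagation improves on ordinary belief propagation by reasoning about overlapping regions of a graphical model. Choi and Darwiche showed that ordinary belief propagation is exact inference in a network from which edges have been deleted, and that deleting fewer edges yields a subclass of the generalized algorithms, based on joingraphs. We extend this semantics to every region graph. Given a Bayesian network and a region-based free energy with rational counting numbers, we construct an equivalent network and delete edges from it until it is a polytree. The exact marginals of the polytree, at its positive fixed points, are precisely the interior stationary points of the free energy, and its corrected probability of evidence gives their values. In particular, every Kikuchi approximation is a Bethe approximation of an equivalent network. We also show that the result is best possible: a region-based free energy has such a semantics if and only if its counting numbers are rational, once duplicate regions are merged.

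*Key words:* Bayesian networks, approximate inference, edge deletion, generalized belief propagation, Kikuchi free energy, counting numbers

## 1 Introduction

When the treewidth of a Bayesian network puts exact inference out of reach, a common recourse is iterative belief propagation (IBP) (Pearl, 1988). Its accuracy suffers when the network has many short cycles. Generalized belief propagation (GBP) addresses this problem by covering the network with overlapping regions and assigning each a *counting number*, which corrects for the overlaps (Kikuchi, 1951; Yedidia et al., 2005). Other choices of counting numbers give fractional and tree-reweighted belief propagation (Wiegerinck and Heskes, 2003; Wainwright et al., 2005).

Choi and Darwiche (2006, 2008, n.d.) gave IBP a concrete meaning. They delete edges from a network and compensate for each deletion with two vectors of parameters, found by an algorithm called ED-BP. If the result is a polytree, its exact marginals are those of IBP, and its probability of evidence, after a simple correction, is the Bethe approximation. If fewer edges are deleted, one obtains GBP on a joingraph. Joingraphs account for only a part of GBP, however. They subtract entropy where regions overlap and never add any back, whereas even the standard approximation of a grid by its squares adds back the entropy of each interior node.

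We show in this paper that the same deletion operation, compensation rule and correction account for all of GBP. The idea is to extend the network before deleting from it. We attach small subnetworks that have no effect on the distribution while their edges are present, but that shift a counting number by a prescribed amount once their edges are deleted. The amount can be any rational number, of either sign.

This has several consequences. First, at the level of fixed points, GBP is a special case of the algorithm it generalizes: it is IBP on another network for the same distribution. Second, the tree-reweighted upper bound, with rational weights, is an edge-corrected probability of evidence. Third, we can determine exactly which region-based approximations have an edge deletion semantics.

### 1.1 Overview

Section 2 reviews edge deletion and introduces the subnetworks that we attach. Section 3 contains the main theorem, its counterpart for iterations, and its converse. Section 4 treats the probability of evidence. We discuss related work in Section 5 and conclude in Section 6. All proofs are in the Appendix.

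## 2 Deleting Edges from an Extended Network

We use edge deletion as defined by Choi and Darwiche (n.d.). To delete $U\to X$, one substitutes for the parent $U$ a new root with the same states and with prior $\pi$, and gives $U$ a new observed child with likelihood $\lambda$. (They write $PM$ and $SE$ for these *edge parameters*.) Let $Pr'$ and $\mathbf e'$ be the resulting distribution and evidence.

**Condition 1 (ED-BP)** *We have $Pr'(\mathbf e')>0$ and, for every deleted edge,*
$$\pi(u)\propto\frac{\partial Pr'(\mathbf e')}{\partial\lambda(u)},\qquad \lambda(u)\propto\frac{\partial Pr'(\mathbf e')}{\partial\pi(u)}.$$

The ED-BP algorithm uses these equations as updates, normalizing each vector. A solution with no zero entries is a *positive fixed point*. The *corrected probability of evidence* is $Pr'(\mathbf e')/z$, where $z$ is the product of $\lambda^{\mathsf T}\pi$ over the deleted edges.

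It will be convenient to describe a network by listing variables, non-negative factors, and *equivalence edges* $V\to V'$. Here $V$ and $V'$ have the same states, and the head $V'$ belongs to no other equivalence edge. Such a description stands for the following Bayesian network.

- Each head is a deterministic copy of its tail.
- Every other variable is a root with a uniform prior.
- Each factor is an observed binary child of its variables. Its likelihood is the factor, divided by the largest entry if that entry exceeds one.

An instantiation that respects the equivalences then has probability, jointly with the evidence, equal to a constant $\kappa$ times the product of the factors. Deleting $V\to V'$ replaces the constraint $V=V'$ by the weight $\lambda(V)\pi(V')$ and leaves $\kappa$ unchanged. If the bipartite graph of variables and factors is a forest, then deleting all equivalence edges gives a polytree, possibly disconnected.

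**Definition 1 (Gadget)** *A gadget on a variable $Y$ consists of new variables and factors that form a tree together with $Y$, and of equivalence edges between new variables. Fix $Y=y$ and sum the product of the factors over the new variables.*

- *With the edges present, the sum is the* closed value *$g(y)$.*
- *With the edges deleted and given positive parameters $\theta$, the sum divided by the product of the terms $\lambda^{\mathsf T}\pi$ is the* open value *$f(y;\theta)$. We require it to be positive.*

*Positive parameters $\theta$ are* balanced *for a positive distribution $b$ on $Y$ if*
$$\sum_y b(y)\,\nabla_\theta\log f(y;\theta)=0.$$

When $b$ is the marginal of $Y$ in the simplified network, being balanced is just Condition 1 for the edges of the gadget (Appendix A).

**Definition 2 (Order)** *A gadget has order $k$ if $g\equiv1$ and, for every positive distribution $b$, balanced parameters exist and all of them satisfy*
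$$f(y;\theta)=b(y)^{-k}\quad\text{for all }y.$$

The first requirement says that the intact gadget is invisible. The second gives $\sum_y b(y)\log f(y;\theta)=kH(b)$, where $H$ denotes entropy. After deletion, the gadget therefore contributes $k$ copies of the entropy of $Y$. The following lemma is our main construction.

**Lemma 1** *For every rational $k$ and every variable $Y$ with $q$ states, there is a gadget of order $k$ on $Y$. Its factors have rational entries, and its size is polynomial in $q$, $|k|$ and the number of bits in the denominator of $k$.*

### 2.1 An Example

Let $Y$ have states $1,2$ and weights $(0.8,0.2)$. Add binary variables with an equivalence edge $V\to V'$, and a factor $T_Y(V,V')$ given by
$$T_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad T_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$
With the edge present, only the diagonals matter, so the marginal of $Y$ is still $(0.8,0.2)$.

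Now delete the edge. Condition 1 says that $\pi$ and $\lambda$ are right and left eigenvectors of $0.8\,T_1+0.2\,T_2$. This gives $\pi=(\frac23,\frac13)$ and $\lambda=(\frac13,\frac23)$. The open values $\lambda^{\mathsf T}T_y\pi/\lambda^{\mathsf T}\pi$ are $(\frac32,3)$, and the marginal of $Y$ becomes $b=(\frac23,\frac13)$. We see that $f=1/b$. The same happens for all positive weights, so this is a gadget of order one, except that its closed value is the constant 2. Appendix A removes that constant.

## 3 Edge Deletion and Generalized Belief Propagation

Let $N$ be a strictly positive Bayesian network with evidence $\mathbf e$ and unobserved variables $\mathbf X$, each having at least two states. A *region graph* is a directed acyclic graph whose nodes $r$ have non-empty scopes $\mathbf X_r\subseteq\mathbf X$, such that:

- $\mathbf X_s\subseteq\mathbf X_r$ for every arc $r\to s$;
- the unobserved variables of each conditional probability table (CPT) lie in some scope;
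- the regions containing any given variable are connected, ignoring directions.

Assign each CPT to one region that covers it, and let $\psi_r(\mathbf x_r)\in(0,1]$ be the product of the CPTs assigned to $r$. Thus $Pr(\mathbf x,\mathbf e)=\prod_r\psi_r(\mathbf x_r)$.

A tuple $b=(b_r)$ of distributions on the scopes is *consistent* if $b_s$ is the marginal of $b_r$ for every arc $r\to s$. Given counting numbers $c_r$, the *region-based free energy* of a consistent tuple is
$$F(b)=-\sum_r\sum_{\mathbf x_r}b_r(\mathbf x_r)\log\psi_r(\mathbf x_r)-\sum_r c_rH(b_r).\tag{1}$$
An *interior stationary point* is a positive consistent tuple at which $F$ is stationary among consistent tuples.

The free energies underlying GBP (Yedidia et al., 2005), including all Kikuchi free energies, have this form with integer counting numbers. Fractional and tree-reweighted methods use non-integer ones. We place no restriction on the signs or sums of the $c_r$.

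Let $n_r$ be the number of arcs into $r$, and put
$$p_r=c_r+n_r,\qquad k_r=p_r-1.$$

**Definition 3 (Extended Network)** *For rational counting numbers, the network $N^\star$, with distribution $Pr^\star$ and evidence $\mathbf e^\star$, is described as follows.*

- *Each region $r$ has a variable $Y_r$ whose states are the instantiations $\mathbf x_r$, a factor $\psi_r(Y_r)$, and the gadget of order $k_r$ on $Y_r$ given by Lemma 1.*
- *Each arc $r\to s$ has a variable $V_{rs}$, a zero-one factor forcing $V_{rs}$ to be the restriction of $Y_r$ to $\mathbf X_s$, and an equivalence edge $Y_s\to V_{rs}$.*
- *Each $X\in\mathbf X$ is a variable, with a zero-one factor forcing it to agree with $Y_r$ for one region $r$ containing $X$.*

*We write $\mathcal E$ for the set of all equivalence edges, including those in gadgets, and $N'$ for the result of deleting $\mathcal E$.*

The size of $N^\star$ is polynomial in the size of the region graph and its tables, in $\max_r|c_r|$, and in the number of bits in the denominators. Apart from the factors $\psi_r$ themselves, nothing in $N^\star$ depends on the parameters of $N$.

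**Theorem 1** *Consider any region graph for $N$, with any rational counting numbers.*

*(a) The network $N^\star$ is equivalent to $N$: we have $Pr^\star(\mathbf x,\mathbf e^\star)=\kappa\,Pr(\mathbf x,\mathbf e)$ for all $\mathbf x$, where $\kappa>0$ does not depend on the parameters of $N$.*

*(b) The network $N'$ is a polytree.*

*(c) A tuple $b$ is an interior stationary point of $F$ if and only if $N'$ has a positive ED-BP fixed point at which $b_r=Pr'(Y_r\mid\mathbf e')$ for all regions $r$.*

For the Bethe approximation and for joingraphs, we have $c_r=1-n_r$. Then every $k_r$ is zero, there are no gadgets, and we are in the situation studied by Choi and Darwiche. Combining Theorem 1 with their correspondence between polytrees and IBP gives the following.

**Corollary 1** *The interior stationary points of $F$ are exactly the beliefs on the variables $Y_r$ at those fixed points of ordinary IBP on $N^\star$ whose messages on $\mathcal E$ are positive.*

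Strict positivity of $N$ is only a convenience here. The proof of Theorem 1 needs $\psi_r$ to be positive on the states of $Y_r$, and each arc $r\to s$ to map those states onto the states of $Y_s$. If $N$ has zeros and $Pr(\mathbf e)>0$, we discard the states with $\psi_r=0$, and then repeatedly discard states that have no match across some arc. The theorem holds for $F$ on the remaining states.

### 3.1 Searching for Edge Parameters

The correspondence extends from fixed points to iterations. For adjacent regions $u$ and $r$, let $m_{ur}$ be a positive message from $u$ to $r$, defined on their shared variables. When every $p_r\ne0$, consider the updates
$$w_r=\psi_r\prod_{u}m_{ur},\qquad b_r\propto w_r^{1/p_r},\qquad m_{ru}^{\rm new}\propto\frac{\sum_{\mathbf x_r\setminus\mathbf x_u}b_r}{m_{ur}}.\tag{2}$$
On a region graph with two layers and outer counting numbers equal to one, these are the GBP updates of Kappen and Wiegerinck (2002) and Heskes et al. (2003). When all $p_r=1$, they are the updates of IBP.

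We identify the parameters of the deleted edge $Y_s\to V_{rs}$ with messages, by $\lambda=m_{rs}$ and $\pi=m_{sr}$, and call them *arc parameters*.

**Theorem 2** *Suppose that every $p_r$ is rational and non-zero.*

*(a) For any positive arc parameters, there are positive gadget parameters satisfying Condition 1 on the gadget edges. For every such choice, the ED-BP updates of the arc parameters are exactly the updates (2).*

*(b) If $p_r$ is a positive integer and the arc parameters are held fixed, then parallel ED-BP updates on the gadget of $r$ converge to such a choice from every positive initialization.*

Hence, when the $p_r$ are positive integers, GBP is a schedule for ED-BP: let the gadgets converge, update arc parameters, and repeat. For $p_r\ge2$, no fixed number of inner updates could suffice, since ED-BP updates are rational functions and (2) takes a root.

### 3.2 Which Approximations Arise from Deleting Edges?

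Could a different construction handle the remaining counting numbers? For the question to have content, we must forbid solving the inference problem first and writing the answer into the CPTs. We do so by a mild restriction. A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial equations and inequalities with real coefficients. This permits arbitrary real constants, arithmetic, roots and case distinctions.

**Definition 4** *A region graph with real counting numbers has an* edge deletion semantics *if there are a network structure with evidence, containing variables $Y_r$, a set of its edges to delete, and CPTs that are semialgebraic functions of $\psi=(\psi_r)$, such that Theorem 1(c) holds for all tables $\psi_r$ with entries in $(0,1]$.*

This definition asks for neither an equivalent network nor a polytree, and it sets no bound on size.

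Call two regions *twins* if they have the same scope $S$ and are joined by an undirected path of regions that all contain $S$. This is an equivalence relation. Twins have equal distributions in every consistent tuple, so $F$ depends only on the total counting number of each class. If all scopes are distinct, each class is a single region.

**Theorem 3** *A region graph with real counting numbers has an edge deletion semantics if and only if the total counting number of every class of twins is rational.*

Thus Theorem 1 reaches every region-based approximation that any such construction can reach. A similar argument shows that the mean-field approximation has no edge deletion semantics (Appendix B).

## 4 Edge Deletion and Region-Based Free Energies

A stationary point $b$ gives the approximation $\exp\{-F(b)\}$ to $Pr(\mathbf e)$. The edge correction of Choi and Darwiche produces this value, scaled by the same constant $\kappa$ that relates $Pr^\star(\mathbf e^\star)$ to $Pr(\mathbf e)$.

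Let $F^\star_\beta$ be the Bethe free energy of $N^\star$. It is the following function of family marginals that agree with the evidence, and with one another on single variables:
$$F^\star_\beta=-\sum_{X\mathbf U}\Big(E[\log\Theta_{X\mid\mathbf U}]+H(X\mathbf U)-\sum_{U\in\mathbf U}H(U)\Big).\tag{3}$$
The outer sum is over the families of $N^\star$, and $\Theta_{X\mid\mathbf U}$ is the CPT of the family. The value is $+\infty$ if a zero of some CPT receives positive mass.

**Theorem 4** *(a) Let the counting numbers be rational. At every positive ED-BP fixed point of $N'$, with region marginals $b$,*
$$Pr'(\mathbf e')\cdot\frac1z=\kappa\exp\{-F(b)\}.$$
*This is also the value of $\exp\{-F^\star_\beta\}$ at the corresponding IBP fixed point.*

*(b) Let the counting numbers be integers. For every positive consistent $b$, the minimum of $F^\star_\beta$ over family marginals that give each $Y_r$ the distribution $b_r$ is $F(b)-\log\kappa$. Consequently, $\min F^\star_\beta=\min F-\log\kappa$.*

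Part (b) goes beyond stationary points. The whole Kikuchi free energy is a Bethe free energy in which the auxiliary beliefs have been minimized out.

### 4.1 Two Examples

Consider a pairwise model on a grid of binary variables. Take as regions the squares, interior edges and interior nodes, with counting numbers $1,-1,1$. Draw arcs from each square to the smaller regions it contains. Then $k_r=0$ for squares and edges, while $k_r=4$ for nodes. Up to a constant, the gadget on a node is that of Section 2.1, with five states for $V$ and with
$$T_1=\begin{pmatrix}1&5&10&10&5\\0&1&5&10&10\\0&0&1&5&10\\0&0&0&1&5\\0&0&0&0&1\end{pmatrix},\qquad T_2=T_1^{\mathsf T}.$$
One such factor per interior node makes ordinary belief propagation on these regions have the fixed-point marginals of the Kikuchi approximation.

Next, consider any connected pairwise model, and a distribution on spanning trees that includes each edge $e$ with a rational probability $\rho_e>0$. Give edge $e$ the counting number $\rho_e$, and give node $i$ the counting number $1-\sum_{e\ni i}\rho_e$. Wainwright et al. (2005) showed that $F$ is then convex and that $\exp\{-\min F\}\ge Pr(\mathbf e)$. A stationary point of a convex function is a minimum. By Theorems 1 and 4, every positive fixed point of $N'$ therefore satisfies
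$$Pr'(\mathbf e')/z\ \ge\ Pr^\star(\mathbf e^\star).$$
The corrected probability of evidence is in general not a bound, but on this equivalent network it is one.

## 5 Related Work

*Edge deletion.* The closest work is that of Choi and Darwiche (2006, 2008, n.d.). The deletion operation, Condition 1, the correction $z$ and the use of equivalence edges are theirs, as are the correspondences with IBP, the Bethe free energy and joingraphs (Aji and McEliece, 2001; Dechter et al., 2002). They later recast the approach in terms of relaxing equivalence constraints, and obtained dual decomposition by changing the compensation rule (Choi and Darwiche, 2011, 2015). We keep the rule and change the network.

Choi and Darwiche (2008) anticipated that edge correction would be useful for other algorithms, and mentioned tree-reweighted and mean-field methods in this connection. Our results give the former an edge deletion semantics for rational weights, and rule one out for the latter. Watanabe (2026) studies a different question connected with deleting an edge, namely which data from belief propagation determine the exact partition function.

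*Generalizations of belief propagation.* The usual reduction runs opposite to ours, presenting IBP as GBP with small regions (Yedidia et al., 2005). Welling et al. (2005) relate GBP to expectation propagation, and show that certain approximations, including overlapping squares, belong to both families. Recent accounts identify GBP on non-overlapping blocks with IBP on a coarser network, and use distinct update rules for general overlapping regions (Tindall et al., 2026a,b). We know of no earlier reduction of arbitrary region graphs to IBP.

*Rewriting a model.* It is known that equivalent factorizations give different approximations. Ruozzi and Tatikonda (2013) derive reweighted min-sum algorithms by splitting factors and variables into an integer number of copies. For other weights they pass to reparametrizations, since splitting no longer applies. Our gadgets of negative integer order are in the same spirit. The new ingredients are the gadgets of positive and fractional order. Their analysis uses the fact that belief propagation on a single cycle computes principal eigenvectors (Weiss, 2000).

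## 6 Conclusion

We have shown that every region-based approximation with rational counting numbers is exact inference in a polytree, obtained by deleting edges from an equivalent network, and that rationality is necessary. This carries the edge deletion semantics from belief propagation and joingraphs to all of generalized belief propagation.

These results concern what the approximations compute, and we do not claim a faster way to compute them. The extended network contains zeros, and our correspondence describes its positive fixed points. We have proved convergence of the gadget updates only when $p_r$ is a positive integer. For other values, the Appendix solves the gadget equations explicitly.

# APPENDIX

## A Proofs for Section 2

We start with an edge-by-edge form of Proposition 2 of Choi and Darwiche (n.d.). Since $Pr'(\mathbf e')/z$ and the posterior marginals are unchanged when a parameter vector is rescaled, we ignore normalization.

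**Lemma 2** *Let the edge parameters be positive and let $Pr'(\mathbf e')>0$. Condition 1 holds at an edge if and only if the gradient of $\log(Pr'(\mathbf e')/z)$ in the parameters of that edge vanishes.*

**Proof** The gradient in $\lambda$ vanishes if and only if $\nabla_\lambda Pr'(\mathbf e')=\frac{Pr'(\mathbf e')}{\lambda^{\mathsf T}\pi}\,\pi$. This implies that $\nabla_\lambda Pr'(\mathbf e')\propto\pi$. Conversely, if $\nabla_\lambda Pr'(\mathbf e')=\alpha\pi$, then linearity in $\lambda$ gives $Pr'(\mathbf e')=\alpha\lambda^{\mathsf T}\pi$, so $\alpha$ has the required value. The same argument applies to $\pi$. □

Suppose a gadget is attached to $Y$. Then $Pr'(\mathbf e')/z=\sum_y w(y)f(y;\theta)$, where $w$ does not depend on $\theta$, and the marginal of $Y$ is $b\propto wf$. The logarithm of this sum has gradient $\sum_yb(y)\nabla_\theta\log f(y;\theta)$. So Condition 1 holds on the gadget edges exactly when $\theta$ is balanced for the marginal of $Y$.

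### A.1 Combining Gadgets

We use three operations. Each preserves the tree structure of Definition 1.

*Product.* Attach several gadgets to the same variable. Their open values multiply, as do their closed values. Parameters are balanced exactly when they are balanced in each part. In particular, orders add.

*Pull-back.* Let $h$ map the states of $Y$ onto those of a new variable $U$. Add the factor $1[U=h(Y)]$ and attach a gadget to $U$. The resulting gadget on $Y$ has values $f(h(y))$ and $g(h(y))$. Parameters are balanced for $b$ exactly when they are balanced on $U$ for the image of $b$.

*Refinement.* Let $h$ map the states of a new variable $W$ onto those of $Y$. Add a factor $a(W)1[h(W)=Y]$ with positive weights $a$, and attach to $W$ a gadget with values $f_W,g_W$. The resulting gadget on $Y$ has
$$f(y)=\sum_{h(w)=y}a(w)f_W(w),\qquad g(y)=\sum_{h(w)=y}a(w)g_W(w).$$
By the chain rule, $\theta$ is balanced for $b$ exactly when it is balanced on $W$ for the distribution $\mu(w)=b(y)a(w)f_W(w)/f(y)$, where $y=h(w)$.

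We use this criterion in the following equivalent form. The parameters $\theta$ are balanced for $b$ exactly when there are a positive distribution $\mu$ with image $b$, and numbers $\Lambda_y>0$, such that $\theta$ is balanced on $W$ for $\mu$ and
$$a(w)f_W(w)=\Lambda_y\,\mu(w)\qquad\text{whenever }h(w)=y.\tag{A.1}$$
In that case, summing over $w$ gives $f(y)=\Lambda_yb(y)$.

### A.2 Loops

A *loop* is a gadget with one equivalence edge $V\to V'$ and one factor $T_Y(V,V')$, where each matrix $T_y$ is non-negative and non-zero. Its values are
$$g(y)=\operatorname{tr}T_y,\qquad f(y)=\frac{\lambda^{\mathsf T}T_y\pi}{\lambda^{\mathsf T}\pi}.$$
Differentiating, we find that $(\lambda,\pi)$ is balanced for $b$ if and only if
$$M\pi=\pi\quad\text{and}\quad\lambda^{\mathsf T}M=\lambda^{\mathsf T},\qquad\text{where } M=\sum_y\frac{b(y)}{f(y)}T_y.\tag{A.2}$$
Below, $E$ and $G$ are disjoint non-empty sets of states of $Y$, the $e_i$ are unit vectors, and $I$ is the identity matrix.

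**Lemma 3** *Let $b$ be a positive distribution on $Y$. In (a), (b) and (d), balanced parameters exist, and all of them give the stated open values.*

*(a) Constant loop. Let $T_y=\begin{pmatrix}s&s'\\s'&s\end{pmatrix}$ for all $y$, with $s>0$ and $s'\ge0$. Then $g=2s$ and $f=s+s'$.*

*(b) Diagonal loop. Let $T_y=e_ye_y^{\mathsf T}$. Then $g=1$ and $f=b$.*

*(c) Tie loop. Let $T_y$ be the $2\times2$ matrix $2e_0e_1^{\mathsf T}$ on $E$, $2e_1e_0^{\mathsf T}$ on $G$, and $I$ elsewhere. Then $g$ is 0 on $E\cup G$ and 2 elsewhere. Balanced parameters exist if and only if $b(E)=b(G)$. They give $f=\tau$ on $E$, $1/\tau$ on $G$ and $1$ elsewhere, and every $\tau>0$ occurs.*

*(d) Binomial loop. For an integer $p\ge2$, let $A$ be the upper triangular matrix with $A_{ij}=\binom p{j-i}$ for $0\le i\le j<p$. Let $T_y$ be $A$ on $E$, $A^{\mathsf T}$ on $G$, and $I$ elsewhere. Then $g=p$, and*
$$f=\Big(\frac{b(E\cup G)}{b(E)}\Big)^{p-1}\text{ on }E,\qquad f=\Big(\frac{b(E\cup G)}{b(G)}\Big)^{p-1}\text{ on }G,\qquad f=1\text{ elsewhere.}$$

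**Proof** The closed values are traces.

(a) Uniform vectors satisfy (A.2). For any solution, summing the entries of $T_y\pi=f\pi$ gives $f=s+s'$.

(b) Here $M$ is diagonal with entries $b(y)/f(y)$, so (A.2) says that $f=b$. This is achieved by $\pi=b$ and uniform $\lambda$.

(c) Up to a constant, $\sum_yb(y)\log f(y)$ equals
$$b(E)\log(\lambda_0\pi_1)+b(G)\log(\lambda_1\pi_0)-b(E\cup G)\log(\lambda_0\pi_0+\lambda_1\pi_1).$$
Its four partial derivatives vanish exactly when $b(E)=b(G)$ and $\lambda_0\pi_0=\lambda_1\pi_1$. The open values are then as stated, with $\tau=\pi_1/\pi_0$ arbitrary.

(d) For $t>0$, put $\pi_i=t^i$ and $\lambda_i=t^{-i}$. Entry $i$ of $(A+t^pA^{\mathsf T})\pi$ is
$$t^i\Big[\sum_{n=0}^{p-1-i}\binom pn t^n+\sum_{n=p-i}^{p}\binom pn t^n\Big]=(1+t)^p\pi_i.$$
So $\pi$ is a right eigenvector of the positive matrix $A+t^pA^{\mathsf T}$. Replacing $t$ by $1/t$ shows that $\lambda$ is a left eigenvector with the same eigenvalue. By the Perron–Frobenius theorem, these are the only positive eigenvectors, up to scaling. We have $\lambda^{\mathsf T}\pi=p$ and
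$$\lambda^{\mathsf T}A\pi=\sum_{n=0}^{p-1}(p-n)\binom pn t^n=p(1+t)^{p-1}.$$
Hence these parameters give the open values $f_E=(1+t)^{p-1}$ on $E$ and, symmetrically, $f_G=(1+1/t)^{p-1}$ on $G$.

Now take any balanced parameters, with open values $f_E,f_G$, and define $t>0$ by $t^p=b(G)f_E/(b(E)f_G)$. Then
$$M=\frac{b(E)}{f_E}\,(A+t^pA^{\mathsf T})+\big(1-b(E\cup G)\big)I.$$
By (A.2), the parameters are the eigenvectors above. Thus $f_E/f_G=t^{p-1}$, which forces $t=b(G)/b(E)$ and gives the stated values.

Conversely, take the parameters above with $t=b(G)/b(E)$. Then $M$ has the displayed form, and its eigenvalue on $\pi$ and $\lambda$ is $b(E)(1+t)+1-b(E\cup G)=1$. So (A.2) holds. □

By a *tie* between $E$ and $G$ we mean the product of a tie loop and the constant loop with $s=\frac14$, $s'=\frac34$. Its open values at balanced parameters are those of (c). Its closed value is 0 on $E\cup G$ and 1 elsewhere.

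### A.3 Proof of Lemma 1

Number the states of $Y$ as $1,\dots,q$. If $q=1$ or $k=0$, the empty gadget works, so assume otherwise.

*Step 1: integer orders.* For $k<0$, take $|k|$ diagonal loops.

For $k>0$, let $p=k+1$. For each $j=2,\dots,q$, take a binomial loop with $E=\{1,\dots,j-1\}$ and $G=\{j\}$, together with a constant loop with $s=1/(2p)$ and $s'=1-s$. The closed value of the product is 1, and balanced parameters always exist. Writing $B_j=b(1)+\dots+b(j)$, the open value at balanced parameters telescopes:
$$f(y)=\Big(\frac{B_y}{b(y)}\Big)^k\prod_{j>y}\Big(\frac{B_j}{B_{j-1}}\Big)^k=b(y)^{-k}.$$

We will also need a conditional version. Let $E_1,\dots,E_n$ be disjoint non-empty sets of states of some variable, whose union $D$ omits at least one state. Pull back a gadget of integer order $k$ along the partition $(E_1,\dots,E_n,D^c)$, and one of order $-k$ along $(D,D^c)$. We call their product a *split of order $k$* on these sets. Its closed value is 1. For every positive $\mu$, balanced parameters exist, and they give the open value $(\mu(E_i)/\mu(D))^{-k}$ on $E_i$ and 1 outside $D$.

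*Step 2: a fractional power.* Let $\rho=l/m$, with integers $0<l<m$, and let $U$ have states $\bot,1,\dots,q$. We construct a gadget on $U$ with the following properties.

- Its closed value is 1 at $\bot$ and 0 elsewhere.
- For every positive distribution $d$, balanced parameters exist, and all of them give
$$f(\bot)=1,\qquad f(y)=\eta_y^{\,\rho},\quad\text{where }\eta_y=\frac{d(1)+\dots+d(q)}{d(y)}.\tag{A.3}$$

The idea is to use ties to mark a fraction $\rho$ of the mass of each state, and to apply a split of order one to the marked mass.

Put $s_0=1$. While $\sigma=s_0+\dots+s_{j-1}$ is less than $m$, put $s_j=\min(\sigma,m-\sigma)$. This gives positive integers $s_0,\dots,s_L$ with sum $m$, where $L=\lceil\log_2m\rceil$. Each term after the first is at most the sum of the earlier ones. By induction, every integer from 0 to $s_0+\dots+s_j$ is therefore a subset sum of $s_0,\dots,s_j$. For $j\ge1$, choose $J_j\subseteq\{0,\dots,j-1\}$ with $\sum_{i\in J_j}s_i=s_j$. Also choose $J\subseteq\{0,\dots,L\}$ with $\sum_{i\in J}s_i=l$.

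Let $\omega_i=s_i/m$. The vectors $u_j=e_j-\sum_{i\in J_j}e_i$, for $1\le j\le L$, are orthogonal to $\omega$. They are linearly independent, since the last non-zero entry of $u_j$ is at position $j$. So they form a basis of $\omega^\perp$.

Refine $U$ by a variable $W$ that has a state $\bot$ of weight 1 above $\bot$, and states $(y,i)$ of weight $\omega_i$ above $y$, for $0\le i\le L$. Attach to $W$:

- for each $y$ and each $j\ge1$, a tie between $\{(y,j)\}$ and $\{y\}\times J_j$;
- a split of order one on the sets $\{y\}\times J$, for $y=1,\dots,q$.

Since $J_1=\{0\}$, every state $(y,i)$ takes part in some tie. This gives the claimed closed values.

Suppose the parameters are balanced for $d$, and let $\mu$ be as in (A.1). The ties make $\mu(y,\cdot)$ orthogonal to every $u_j$, so $\mu(y,i)=d(y)\omega_i$. The split then has open value $\eta_y$ on $\{y\}\times J$. Let $\tau_{yj}$ be the values of the ties. After cancelling $\omega_i$ and taking logarithms, (A.1) at $(y,i)$ reads
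$$\sum_{j=1}^Lu_j(i)\log\tau_{yj}+1[i\in J]\log\eta_y=\log\big(\Lambda_yd(y)\big).\tag{A.4}$$
Multiplying by $\omega_i$ and summing over $i$ gives $f(y)=\Lambda_yd(y)=\eta_y^\rho$. At $\bot$, all the open values are 1. This proves (A.3).

For existence, set $\mu(\bot)=d(\bot)$ and $\mu(y,i)=d(y)\omega_i$, with $\Lambda_\bot=1/d(\bot)$ and $\Lambda_y=\eta_y^\rho/d(y)$. The vector with entries $(\rho-1[i\in J])\log\eta_y$ is orthogonal to $\omega$, so (A.4) can be solved for the $\tau_{yj}$. By Lemma 3(c), the ties have balanced parameters with these values. The split has balanced parameters as well, so (A.1) is satisfied.

*Step 3: restoring the closed value.* The gadget of Step 2 cannot be used directly, as its closed value vanishes on the states of interest. We now use it to build a gadget of order $\rho/2$ on $Y$.

Refine $Y$ by a variable $W$ with states $(y,i)$, for $i\in\{0,1,2,3\}$, all of weight 1. Attach to $W$:

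- for each $y$, a tie between $\{(y,2)\}$ and $\{(y,3)\}$;
- for each $y$, a split of order $-2$ on the two sets $\{(y,1)\}$ and $\{(y,2)\}$;
- the gadget of Step 2, pulled back along the map that sends $(y,1),(y,2)$ to $y$ and $(y,0),(y,3)$ to $\bot$.

The closed value on $W$ is 1 at $(y,0)$ and 0 at the other three states. Hence $g(y)=1$.

Suppose the parameters are balanced for $b$, with $\mu$ as in (A.1). Fix $y$ and write $\mu_i=\mu(y,i)$ and $d=d(y)=\mu_1+\mu_2$. Write $\Lambda=\Lambda_y$, and $\eta=\eta_y$ as in (A.3). The tie gives $\mu_2=\mu_3$ and has some value $\tau$. The four equations (A.1) above $y$ are
$$1=\Lambda\mu_0,\qquad\frac{\mu_1^2}{d^2}\,\eta^\rho=\Lambda\mu_1,\qquad\tau\,\frac{\mu_2^2}{d^2}\,\eta^\rho=\Lambda\mu_2,\qquad\frac1\tau=\Lambda\mu_2.\tag{A.5}$$
Multiplying the last two gives $\eta^\rho/d^2=\Lambda^2$. The first two then give $\mu_1=1/\Lambda=\mu_0$. Therefore
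$$b(y)=\mu_0+\mu_1+\mu_2+\mu_3=2d(y).$$
As this holds for every $y$, we have $\eta_y=1/b(y)$. It follows that $\Lambda=2b(y)^{-1-\rho/2}$ and $f(y)=2b(y)^{-\rho/2}$.

For existence, put
$$\mu_0=\mu_1=\tfrac12b(y)^{1+\rho/2},\qquad\mu_2=\mu_3=\tfrac12b(y)-\mu_0,\qquad\Lambda=\frac1{\mu_0},\qquad\tau=\frac{\mu_0}{\mu_2}.$$
These numbers are positive because $0<b(y)<1$. Every attached gadget has balanced parameters for this $\mu$, with the ties taking the values $\tau$, and (A.5) holds by substitution.

Multiplying by the constant loop with $s=\frac12$, $s'=0$ removes the factor 2 from $f$ and keeps $g=1$. The result has order $\rho/2$.

Finally, write a non-integer $k$ as $\lfloor k\rfloor+\rho$. Take a gadget of order $\lfloor k\rfloor$ and two of order $\rho/2$. The number of variables and factors, and the number of states of each variable, are polynomial in $q$, $|k|$ and $L$. Each factor involves at most three variables and has rational entries of polynomial length. □

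## B Proofs for Section 3

**Proof of Theorem 1** (a) With all edges present, summing out a gadget contributes its closed value 1. The remaining constraints say that $Y_s$ is the restriction of $Y_r$ along every arc, and that each $X$ agrees with one region containing it. The regions containing $X$ are connected, so these constraints hold exactly when every $Y_r$ and $V_{rs}$ is the restriction of $\mathbf x$. The product of the factors is then $Pr(\mathbf x,\mathbf e)$. The factors $\psi_r$ are never rescaled, so $\kappa$ does not depend on them.

(b) The variables and factors form a forest, with one tree for each region.

(c) Name the arc parameters as in Section 3.1, and let $w_r$ be as in (2). Let $f_r$ be the open value of the gadget on $Y_r$, with parameters $\theta_r$. Put $Z_r=\sum_{\mathbf x_r}w_rf_r$ and $z_{rs}=\sum_{\mathbf x_s}m_{rs}m_{sr}$. The trees are independent in $N'$, so the marginals $b_r$ of the $Y_r$ and the corrected probability of evidence are
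$$b_r=\frac{w_rf_r}{Z_r},\qquad\frac{Pr'(\mathbf e')}z=\kappa\,\frac{\prod_rZ_r}{\prod_{r\to s}z_{rs}}.\tag{B.1}$$
By Lemma 2, positive parameters are a fixed point if and only if each $\theta_r$ is balanced for $b_r$ and, for each arc $r\to s$,
$$\sum_{\mathbf x_r\setminus\mathbf x_s}b_r=\frac{m_{rs}m_{sr}}{z_{rs}}=b_s.\tag{B.2}$$

The constraints on $b$ in (1) are linear. So a positive consistent $b$ is stationary if and only if there are Lagrange multipliers $\xi_{rs}(\mathbf x_s)$ and $\gamma_r$ such that
$$c_r\log b_r-\log\psi_r=\sum_{s:\,r\to s}\xi_{rs}-\sum_{u:\,u\to r}\xi_{ur}+\gamma_r\qquad\text{for all }r.\tag{B.3}$$

Suppose we have a positive fixed point. Then $b$ is positive by (B.1) and consistent by (B.2). The gadget has order $k_r$, so $f_r=b_r^{-k_r}$ and hence $Z_rb_r^{c_r+n_r}=w_r$. For each of the $n_r$ parents $u$ of $r$, (B.2) lets us substitute $m_{ur}=z_{ur}b_r/m_{ru}$ into $w_r$. Taking logarithms gives (B.3), with
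$$\xi_{rs}=\log m_{sr},\qquad\gamma_r=\sum_{u:\,u\to r}\log z_{ur}-\log Z_r.\tag{B.4}$$

Conversely, suppose a positive consistent $b$ satisfies (B.3). For each arc $r\to s$, set $m_{sr}=\exp\xi_{rs}$ and $m_{rs}=b_s/m_{sr}$. Choose $\theta_r$ balanced for $b_r$. Then (B.3) gives $w_r\propto b_r^{c_r+n_r}$, so $w_rf_r\propto b_r$. Thus $b_r$ is indeed the marginal of $Y_r$ in $N'$, and (B.2) holds with $z_{rs}=1$. Normalizing the parameters gives a positive fixed point. □

**Proof of Corollary 1** We need the correspondence of Choi and Darwiche between IBP and ED-BP. We recall the argument, to make clear that zeros in $N^\star$ do no harm.

Identify the forward and backward IBP messages on an edge of $\mathcal E$ with its parameters $\pi$ and $\lambda$. The IBP equations for the other edges of $N^\star$ are then the message equations for those edges in $N'$. As $N'$ is a polytree and $Pr'(\mathbf e')>0$, they have a unique normalized solution, whose beliefs are the exact marginals of $N'$.

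At this solution, the IBP update of the forward message on $V\to V'$ is the message that $V$ sends to its new observed child in $N'$. That message is proportional to $\nabla_\lambda Pr'(\mathbf e')$. The update of the backward message is the message that $V'$ sends to its new parent, which is proportional to $\nabla_\pi Pr'(\mathbf e')$. So the remaining IBP equations are Condition 1, and Theorem 1(c) applies. □

**Proof of Theorem 2** (a) Let $b_r\propto w_r^{1/p_r}$ and choose $\theta_r$ balanced for $b_r$. Then $w_rf_r\propto b_r$, so $b_r$ is the marginal of $Y_r$, and Condition 1 holds on the gadget edges.

Conversely, if Condition 1 holds on these edges, then the marginal satisfies $b_r\propto w_rb_r^{-k_r}$, that is, $b_r\propto w_r^{1/p_r}$. The ED-BP update of $m_{ru}$ is proportional to $\partial Pr'(\mathbf e')/\partial m_{ur}$. By (B.1), this is proportional to $\big(\sum_{\mathbf x_r\setminus\mathbf x_u}b_r\big)/m_{ur}$, as in (2).

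(b) If $p_r=1$, the gadget is empty. Otherwise it is the gadget of Step 1 in Section A.3, and we write $w=w_r$. The update of a loop is $\pi\leftarrow Q\pi$, $\lambda\leftarrow Q^{\mathsf T}\lambda$, followed by normalization. Here $Q$ is the sum over $y$ of $T_y$, weighted by $w(y)$ and by the open values of the other loops at $y$.

For a constant loop, this is power iteration with a fixed positive matrix, which converges. Its open value does not depend on $y$, so it does not affect the other updates.

Let $f_j$ be the current open value of binomial loop $j$. For $i>j$, the function $f_i$ is constant on $\{1,\dots,j\}$. For $i<j$, we have $f_i(j)=1$. So for loop $j$, up to a positive scalar,
$$Q=P_j+\delta_jI,\qquad P_j=\alpha_jA+w(j)A^{\mathsf T},\qquad\alpha_j=\sum_{y<j}w(y)\prod_{2\le i<j}f_i(y).$$
Here $\delta_j\ge0$ is a continuous function of the positive parameters. The key point is that $\alpha_j$ depends only on the loops before $j$.

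We first show, by induction on $j$, that the normalized parameters of loop $j$ stay in a compact set of positive vectors. By the induction hypothesis, $\alpha_j$ stays in a compact subset of $(0,\infty)$; for $j=2$ it is the constant $w(1)$. The entries of $P_j$ are therefore bounded above and away from zero. So for large $R$, the convex cone
$$K=\{v>0:\ v_i\le Rv_{i'}\text{ for all }i,i'\}$$
contains $P_jv$ and $P_j^{\mathsf T}v$ for every $v>0$, at every iteration. Enlarge $R$ so that $K$ also contains the initial parameters. Since $Qv=P_jv+\delta_jv$, and likewise for $Q^{\mathsf T}$, the parameters never leave $K$. This completes the induction. It follows that all $\delta_j$ stay below some constant $\Delta$.

We now show convergence, again by induction on $j$. If the earlier loops converge, then $P_j$ converges to a positive matrix $P$. Let $v$ be its positive right eigenvector. Consider Hilbert's projective metric,
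$$\operatorname{dist}(x,x')=\log\max_{i,i'}\frac{x_ix'_{i'}}{x_{i'}x'_i}.$$
By the theorem of Birkhoff (1957), matrices whose entries lie in a fixed compact subset of $(0,\infty)$ contract this metric by a common factor $\zeta<1$. This applies to the matrices $P+\delta I$ for $0\le\delta\le\Delta$, all of which have $v$ as an eigenvector. The entrywise ratios of $P_j+\delta_jI$ to $P+\delta_jI$ tend to one. Hence the iterates satisfy
$$\operatorname{dist}(\pi^{t+1},v)\le\zeta\operatorname{dist}(\pi^t,v)+o(1),$$
and $\pi^t$ converges to the normalization of $v$. The same argument applies to $\lambda^t$. The limits are positive, so by continuity they satisfy Condition 1 on the gadget edges. □

**Proof of Theorem 3** Suppose every class of twins has a rational total. Give that total to one member of the class and zero to the others. This leaves $F$ unchanged, and Theorem 1 applies.

For the converse, we use two standard facts (Bochnak et al., 1998). First, a set defined from semialgebraic sets by Boolean operations and quantification over real variables is semialgebraic. Second, a semialgebraic function $\varphi$ on an interval satisfies $P(u,\varphi(u))=0$ for some non-zero polynomial $P$.

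Suppose there is an edge deletion semantics. Condition 1 and the marginals of the simplified network are described by polynomial equations and inequalities in the CPTs and edge parameters. Hence the set
$$\Gamma=\{(\psi,b):\ b\text{ is an interior stationary point of }F\text{ for the tables }\psi\}$$
is semialgebraic.

Suppose some class has an irrational total. Among such classes, choose one whose scope $S$ is maximal under inclusion. Among the regions containing $S$, let $C$ be the connected component that includes this class. Then $C$ is a union of classes, and all of its other classes have scopes strictly containing $S$. So $c(C)=\sum_{r\in C}c_r$ is irrational.

For each $X\in S$, let $\chi_X$ be $1$ on one state, $-1$ on another and $0$ on the rest. Put $\chi=\prod_{X\in S}\chi_X$. Let $q_r$ be the number of instantiations of $\mathbf X_r$. For $0<t<1$, define
$$b^t_r=\frac{1+t\chi}{q_r}\quad(r\in C),\qquad b^t_r=\frac1{q_r}\quad(r\notin C).$$
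This tuple is consistent. Indeed, a parent of a region in $C$ is itself in $C$. A child outside $C$ omits some variable of $S$, and summing over that variable cancels $\chi$.

Let $\varepsilon>0$ be the fraction of instantiations of $S$ with $\chi=1$. It is rational, and it equals the fraction with $\chi=-1$. Differentiating,
$$\frac{d}{dt}F(b^t)=\varepsilon\,c(C)\log\frac{1+t}{1-t}-\log\Phi(\psi),\qquad\Phi(\psi)=\prod_{r\in C}\prod_{\mathbf x_r}\psi_r(\mathbf x_r)^{\chi(\mathbf x_r)/q_r}.$$
The function $\Phi$ is semialgebraic, as its exponents are rational. If $(\psi,b^t)\in\Gamma$, then this derivative vanishes. Moreover, for every $t$ there is such a $\psi$: the choice $\psi_r\propto(b_r^t)^{c_r}$ satisfies (B.3) with $\xi=0$. So the semialgebraic set
$$\Big\{\Big(\frac{1+t}{1-t},\ \Phi(\psi)\Big):\ 0<t<1,\ (\psi,b^t)\in\Gamma\Big\}$$
is the graph of $u\mapsto u^\nu$ on $(1,\infty)$, where $\nu=\varepsilon\,c(C)$ is irrational. The functions $u^{i+j\nu}$, for integers $i,j\ge0$, have distinct exponents and are therefore linearly independent. So no non-zero polynomial vanishes on this graph, a contradiction. □

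*Mean field.* Take two variables with states $0,1$ and weights proportional to $h_1^{x_1}h_2^{x_2}J^{x_1x_2}$. Writing $b_i$ for the probability that $x_i=1$, the mean-field equations are
$$\frac{b_1}{1-b_1}=h_1J^{b_2},\qquad\frac{b_2}{1-b_2}=h_2J^{b_1}.$$
An edge deletion semantics would make their solution set semialgebraic. Fixing $b_1=\frac12$ and $J=2$, and projecting onto $(b_2,h_1)$, gives the graph of $u\mapsto2^{-u}$ on $(0,1)$. No non-zero polynomial vanishes on this graph, since the functions $u^i2^{-ju}$ are linearly independent.

## C Proofs for Section 4

**Proof of Theorem 4** (a) Multiply (B.3) by $b_r$ and sum over $\mathbf x_r$ and $r$. The left side becomes $F(b)$. The terms in $\xi$ cancel by consistency, so $F(b)=\sum_r\gamma_r$. By (B.4),
$$F(b)=\sum_{r\to s}\log z_{rs}-\sum_r\log Z_r,$$
and (B.1) gives the first claim.

The second claim follows by the argument of Choi and Darwiche (n.d., Theorem 4). As $N'$ is a polytree, its Bethe free energy at its exact marginals is $-\log Pr'(\mathbf e')$. Compare its terms in (3) with those of $N^\star$. Each deleted edge $V\to V'$ adds two families, those of the new root and the new observed child. Together they contribute $-E[\log\lambda\pi]-H(V)$. By Condition 1, both $V$ and the new root have the marginal $\lambda\pi/\lambda^{\mathsf T}\pi$, with the product taken entrywise. So this contribution is $-\log\lambda^{\mathsf T}\pi$. Hence $-\log Pr'(\mathbf e')=F^\star_\beta-\log z$.

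(b) For integer counting numbers, each gadget is a product of loops attached directly to $Y_r$. Consider family marginals with finite $F^\star_\beta$ and region marginals $b$. They respect every deterministic CPT. They are therefore determined by $b$ together with, for each loop, a distribution $\beta(y,i,j)$ of $(Y_r,V,V')$. This distribution is supported where $T_y(i,j)>0$, has marginal $b_r$ on $Y_r$, and has a common marginal $\nu$ on $V$ and $V'$. Subject to these conditions, the distributions of different loops can be chosen independently.

We collect the entropies in (3).

- The root $Y_r$ contributes $H(b_r)$.
- The factor of an arc $r\to s$ contributes $-H(b_s)$.
- A variable $X$ and its factor together contribute zero, as do deterministic copies and the factors $\psi_r$.
- A loop contributes $H(\nu)$ for its root, and $H(\beta)-H(b_r)-2H(\nu)$ for its factor.

Thus
$$-F^\star_\beta=\log\kappa+\sum_r\Big(E_{b_r}[\log\psi_r]+(1-n_r)H(b_r)\Big)+\sum_{\text{loops}}\mathcal L(\beta),\tag{C.1}$$
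where $\mathcal L(\beta)=E_\beta[\log T_y(i,j)]+H(\beta)-H(\nu)-H(b_r)$.

Fix a loop on $Y_r$, and take parameters $(\lambda,\pi)$ balanced for $b_r$, with open value $f$. By (A.2),
$$P(y,j\mid i)=\frac{b_r(y)}{f(y)}\,T_y(i,j)\,\frac{\pi_j}{\pi_i}$$
is a conditional distribution. The non-negativity of the KL-divergence gives
$$0\ \ge\ E_\beta[\log P(y,j\mid i)]+H(\beta)-H(\nu)=\mathcal L(\beta)-\sum_yb_r(y)\log f(y).$$
Here the terms in $\pi$ cancel because $i$ and $j$ have the same marginal. Equality holds for
$$\beta(y,i,j)=\frac{\lambda_i\pi_i}{\lambda^{\mathsf T}\pi}\,P(y,j\mid i),$$
which has the required marginals by (A.2) and the definition of $f$.

The open values of the loops on $Y_r$ multiply to $b_r^{-k_r}$. So the maxima of their terms $\mathcal L$ add up to $k_rH(b_r)$. Since $1-n_r+k_r=c_r$, the maximum of (C.1) is $\log\kappa-F(b)$, as claimed.

Finally, the family marginals with finite $F^\star_\beta$ form a polytope on which $F^\star_\beta$ is continuous. Those with positive $b$ are dense in it, as we may mix with a point whose $b$ is uniform. Likewise, the positive tuples are dense among the consistent tuples. Taking infima over positive $b$ gives $\min F^\star_\beta=\min F-\log\kappa$. □

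## References

Aji, S. M., McEliece, R. J., 2001. The generalized distributive law and free energy minimization. In: Proc. 39th Allerton Conference. pp. 672–681.

Birkhoff, G., 1957. Extensions of Jentzsch's theorem. Transactions of the American Mathematical Society 85, 219–227.

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

Choi, A., Darwiche, A., 2006. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In: Proc. AAAI. pp. 1107–1114.

Choi, A., Darwiche, A., 2008. Approximating the partition function by deleting and then correcting for model edges. In: Proc. UAI. pp. 79–87.

Choi, A., Darwiche, A., 2011. Relax, compensate and then recover. In: New Frontiers in Artificial Intelligence. Springer.

Choi, A., Darwiche, A., 2015. Dual decomposition from the perspective of relax, compensate and then recover. Preprint.

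Choi, A., Darwiche, A., n.d. An edge deletion semantics for belief propagation. Manuscript, University of California, Los Angeles.

Dechter, R., Kask, K., Mateescu, R., 2002. Iterative join-graph propagation. In: Proc. UAI. pp. 128–136.

Heskes, T., Albers, K., Kappen, B., 2003. Approximate inference and constrained optimization. In: Proc. UAI. pp. 313–320.

Kappen, H. J., Wiegerinck, W., 2002. Novel iteration schemes for the cluster variation method. In: Advances in Neural Information Processing Systems 14.

Kikuchi, R., 1951. A theory of cooperative phenomena. Physical Review 81, 988–1003.

Pearl, J., 1988. Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann.

Ruozzi, N., Tatikonda, S., 2013. Message-passing algorithms: Reparameterizations and splittings. IEEE Transactions on Information Theory 59 (9). arXiv:1002.3239.

Tindall, J., Sommers, G. M., Kappen, H., 2026a. Contracting tensor networks with generalized belief propagation. arXiv:2604.24760.

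Tindall, J., Gray, J., Midha, S., Fishman, M. T., Zaletel, M. P., Abanin, D. A., Chan, G. K.-L., Stoudenmire, E. M., 2026b. Belief propagation for tensor networks: A free energy perspective. arXiv:2612.13693.

Wainwright, M. J., Jaakkola, T. S., Willsky, A. S., 2005. A new class of upper bounds on the log partition function. IEEE Transactions on Information Theory 51 (7), 2313–2335.

Watanabe, Y., 2026. The geometry of exact recovery in belief propagation. arXiv:2612.35983.

Weiss, Y., 2000. Correctness of local probability propagation in graphical models with loops. Neural Computation 12 (1), 1–41.

Welling, M., Minka, T. P., Teh, Y. W., 2005. Structured region graphs: Morphing EP into GBP. In: Proc. UAI. pp. 609–614.

Wiegerinck, W., Heskes, T., 2003. Fractional belief propagation. In: Advances in Neural Information Processing Systems 15.

Yedidia, J. S., Freeman, W. T., Weiss, Y., 2005. Constructing free-energy approximations and generalized belief propagation algorithms. IEEE Transactions on Information Theory 51 (7), 2282–2312.
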